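# Density estimation when the anisotropy changes from point to point

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study bounded, continuously differentiable densities on $[0,1]^d$ whose vector of absolute partial derivatives lies everywhere in a set $K$. The set is compact, downward closed, and of size at least one in some coordinate. It need not be convex, so the directions of fast variation may depend on the location. We prove that the minimax squared $L_2$ risk is that of the hardest rectangle inside $K$, up to a logarithmic factor and uniformly in $K$. This holds for every $K$ when $d\le3$, and in any fixed dimension when each constraint defining $K$ involves at most three coordinates. In the plane a truncated dyadic histogram attains this risk without the logarithm. In three dimensions the histogram on the best fixed partition into rectangles can lose a power of $n$. For arbitrary bounds on the ordered partial derivatives and $d\ge4$, we prove a weaker bound in which each direction is counted twice. The main tool is a mean value inequality for mixed differences.

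**Mathematics Subject Classifications:** 62G07, 62C20, 41A63
**Key Words:** anisotropic smoothness, dyadic CART, effective dimension, mean value inequality, minimax risk.
**Short title:** Pointwise anisotropy

# 1 Introduction

We estimate a density $f$ on $[0,1]^d$ from $n$ independent observations. To reach accuracy $\varepsilon$ near a point $x$, a histogram should use bins of width about $\varepsilon/|\partial_lf(x)|$ in direction $l$. This suggests that the difficulty of the problem is governed by

$$\max_x\ \prod_{l=1}^d\max\{1,|\partial_lf(x)|/\varepsilon\}. \tag{1}$$

The usual anisotropic theory puts the maximum over $x$ inside the product, because it bounds each partial derivative separately. The difference is large when the density varies quickly in a few directions at each point, but in different directions at different points.

The reasoning behind (1) is not a proof, since the gradient may turn many times inside a single bin. In fact its conclusion is false for Lipschitz densities. A pyramid has only one nonzero partial derivative almost everywhere, and a grid of small pyramids is as hard to estimate as a general function of $d$ variables.

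We show that for $d\le3$ the conclusion is true when the gradient is continuous. No modulus of continuity is needed, and nothing is assumed about the number or shape of the regions where a given direction dominates. The result extends to every dimension for constraints involving at most three partial derivatives at a time.

For example, let $1\le\lambda\le n$. Suppose that at each point one partial derivative is bounded by $\lambda$ and the others by $1$, where the exceptional direction depends on the point. The minimax risk is then of order $(\lambda/n)^{2/(d+2)}$, as if that direction were fixed and known. Separate bounds on the derivatives give only $(\lambda^d/n)^{2/(d+2)}$.

The key step is Lemma 2. If a function of three variables has a large mixed difference over a box, then all three partial derivatives are large at one and the same point. We have not proved this for four or more variables, and so the case of general constraints with $d\ge4$ remains open. Theorem 3 gives a partial result there.

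The closest earlier work falls into three groups.

1. *Fixed anisotropy.* Donoho (1997) analysed dyadic CART in bivariate regression. Our starting point is Klemelä (2006), who obtained nearly minimax rates for dyadic histograms over anisotropic Besov classes. He motivated them by densities which are almost constant in most directions. Akakpo (2012) removed the logarithm for a common integrability index. Neumann (2000) used tensor product wavelets, and Goldenshluger and Lepski (2014) and Lepski (2015) used kernels with varying bandwidths. In all these classes each coordinate has its own smoothness, fixed over the whole domain.

2. *Varying anisotropy.* Jeong and Ročková (2023) and Xu, Ghosh and Tan (2026) let the anisotropy differ between the boxes of a finite partition, and their bounds depend on that partition. Xu, Cai and Tan (2026) let the exponent in direction $l$ depend on $x_l$, and study greedy CART under an impurity decrease condition. Our classes involve no partition.

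3. *A single smooth function.* Products of partial derivatives appear in the asymptotically optimal cell sizes of Hüsemann and Terrell (1991), and in the approximation bounds of Cohen and Mirebeau (2009). These are limits for a fixed function, in which the cells become so small that the gradient is nearly constant on them. Lemma 5 below is a uniform bound, valid at every resolution.

Section 2 describes the estimators. Section 3 states the results and proves the upper bounds. The oracle inequalities and the lower bounds, which use standard methods, are proved in the Appendices.

# 2 Estimators

Let $X^1,\dots,X^n$, $n\ge3$, be i.i.d. with density $f\le B_\infty$ on $[0,1]^d$, where $B_\infty\ge2$ is known. The letters $c$ and $C$ denote positive constants which depend only on $d$ and $B_\infty$. We write $\|\cdot\|$ for the $L_2$ norm and $|R|$ for the volume of $R$. The empirical risk is

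$$\gamma_n(g)=\|g\|^2-\frac2n\sum_{i=1}^ng(X^i).$$

## 2.1 Dyadic histogram

Let $d=2$. A dyadic partition is obtained from the unit square by repeatedly halving a cell in one of the two directions. Let $\mathbb P_n$ consist of the dyadic partitions whose cells have area at least $1/n$. Let $\mathcal S(\mathcal P)$ be the set of functions with values in $[0,B_\infty]$ which are constant on the cells of $\mathcal P$.

**Definition 1** *The estimator $\hat f_n$ is the function $g$ in a pair which minimizes*

$$\gamma_n(g)+\alpha\,\#\mathcal P,\qquad \mathcal P\in\mathbb P_n,\quad g\in\mathcal S(\mathcal P),\qquad \alpha=256B_\infty/n .$$

For a given partition the minimizer is the histogram truncated at $B_\infty$. Apart from the truncation, the resolution bound and the size of $\alpha$, this is the estimator of Klemelä (2006).

## 2.2 Series estimator

Let $d$ be arbitrary. Let $E^l_i$ average a function in its $l$th variable over the dyadic intervals of length $2^{-i}$, and put $E^l_{-1}=0$. For a level $j\in\{0,1,\dots\}^d$ write $|j|=\sum_lj_l$ and

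$$\Pi_j=\prod_{l=1}^d\bigl(E^l_{j_l}-E^l_{j_l-1}\bigr),\qquad P_m=\sum_{|j|\le m}\Pi_j .$$

The $\Pi_j$ are orthogonal projections which sum to the identity. The tensor Haar functions of level $j$ form an orthonormal basis of the range of $\Pi_j$. There are at most $2^{|j|}$ of them, and each is bounded by $2^{|j|/2}$.

**Definition 2** *Let $\hat\theta_\phi=n^{-1}\sum_i\phi(X^i)$ and $\tau=A\sqrt{\log n/n}$, where $A=A(d,B_\infty)$ is large enough. Put*

$$\tilde f_n=\sum_\phi\hat\theta_\phi\,1\{|\hat\theta_\phi|>\tau\}\,\phi ,$$

*where the sum is over the tensor Haar functions whose level satisfies $2^{|j|}\le n/\log n$.*

This is the hard thresholding of Donoho, Johnstone, Kerkyacharian and Picard (1996), applied in a tensor basis as in Neumann (2000).

## 2.3 Computation

The criterion of Definition 1 is a sum over cells. It is therefore minimized by the usual bottom-up recursion over the $O(n\log n)$ admissible rectangles. For $\tilde f_n$, each observation contributes to one coefficient per level, which gives $O(n\log^dn)$ operations.

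# 3 Rates of convergence

A *gradient set* is a compact set $K\subset[0,\infty)^d$ with two properties. It contains the rectangle $[0,\xi]$ whenever it contains $\xi$, and it contains a point with some coordinate at least $1$. Put

$$\mathcal G(K)=\bigl\{g\in C^1([0,1]^d):(|\partial_1g(x)|,\dots,|\partial_dg(x)|)\in K\text{ for all }x\bigr\}.$$

Let $\mathcal F(K)$ be the set of densities in $\mathcal G(K)$ which are bounded by $B_\infty$. The minimax risk is

$$\mathcal R_n(K)=\inf_{\hat f}\sup_{f\in\mathcal F(K)}E_f\|\hat f-f\|^2 .$$

For $T\subset\{1,\dots,d\}$, let $\xi_T$ equal $\xi$ on $T$ and zero elsewhere. We say that $K$ has *order three* if $\xi\in K$ whenever $\xi_T\in K$ for all $T$ with $\#T\le3$. For $d\le3$ every gradient set has order three. In higher dimensions one may, for instance, impose arbitrary bounds on the products $\xi_i\xi_j$ and $\xi_i\xi_j\xi_l$.

A *profile* is a vector $L$ with $L_1\ge\dots\ge L_d\ge0$ and $L_1\ge1$. It defines the gradient set

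$$K_L=\{\xi:\xi_{(i)}\le L_i,\ i=1,\dots,d\},$$

where $\xi_{(i)}$ is the $i$th largest coordinate. Thus $\mathcal F(K_L)$ is an anisotropic class whose directions may be permuted differently at each point.

**The results.** Define

$$N_K(\varepsilon)=\max_{\xi\in K}\prod_{l=1}^d\max\{1,\xi_l/\varepsilon\},\qquad
\psi_n(K)=\min\Bigl\{1,\ \inf_{\varepsilon>0}\Bigl(\varepsilon^2+\frac{N_K(\varepsilon)}n\Bigr)\Bigr\}.$$

Let $\varepsilon_*\ge n^{-1/2}$ be the solution of $N_K(\varepsilon)=n\varepsilon^2$. Then

$$\min\{1,\varepsilon_*^2\}\le\psi_n(K)\le2\min\{1,\varepsilon_*^2\}. \tag{2}$$

Hence $\psi_n(K)$ is within a factor two of $\max_{\xi\in K}\psi_n([0,\xi])$, the rate for the hardest rectangle inside $K$.

**Theorem 1** *Let $K$ be a gradient set.*

*(a) We have $\mathcal R_n(K)\ge c\,\psi_n(K)$.*

*(b) If $K$ has order three, then for every density $f\le B_\infty$ and every $g\in\mathcal G(K)$,*

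$$E_f\|\tilde f_n-f\|^2\le2\|f-g\|^2+C(\log n)^d\,\psi_n(K).$$

*(c) Let $L$ be a profile, and suppose that $d\le3$ or $L_3=\dots=L_d$. Then $\mathcal R_n(K_L)\le C\psi_n(K_L)$.*

**Theorem 2** *Let $d=2$. For every gradient set $K$, every density $f\le B_\infty$ and every $g\in\mathcal G(K)$,*

$$E_f\|\hat f_n-f\|^2\le6\|f-g\|^2+C\psi_n(K).$$

Neither estimator uses $K$. In particular, $\hat f_n$ is minimax up to one constant over all the planar classes $\mathcal F(K)$. Histograms behave differently in three dimensions.

**Proposition 1** *Let $d=3$ and $L=(1,1,0)$, so that $\mathcal R_n(K_L)\asymp n^{-1/2}$. For every large $n$ there is $f\in\mathcal F(K_L)$ such that the ordinary histogram on any nonrandom partition into axis-parallel rectangles has risk at least $cn^{-2/5}$.*

The next theorem covers all profiles, at the price of counting each bound twice.

**Theorem 3** *Let $L$ be a profile in any dimension, and put $L'_i=L_{\lceil i/2\rceil}$. Then*

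$$c\,\psi_n(K_L)\le\mathcal R_n(K_L)\le C(\log n)\,\psi_n(K_{L'}).$$

Since $N_{K_{L'}}\le N_{K_L}^2$, letting the directions vary at most squares the effective number of parameters, up to a constant and a logarithm.

**Remark 1** (Varying Hölder exponents.) Fix $0<\sigma\le1/d$ and $M\ge1$. Consider the densities $f\le B_\infty$ such that for each $0<\varepsilon\le1$ there is $g\in C^1$ with $\|f-g\|\le\varepsilon$ and

$$|\partial_lg(x)|\le M\varepsilon^{1-1/s_l(x)},\qquad\sum_{l=1}^d\frac1{s_l(x)}\le\frac1\sigma\qquad\text{for all }x.$$

The exponents $s_l(x)\in(0,\infty]$ may depend on $x$ and $\varepsilon$ in any way. For large $M$ this class contains all the anisotropic Hölder unit balls with $s_l\le1$ and $\sum_l1/s_l=1/\sigma$, as one sees by smoothing at widths $(\varepsilon/d)^{1/s_l}$.

Take $\varepsilon=n^{-\sigma/(2\sigma+1)}$ and $K=\{\xi:\prod_l\max\{1,\xi_l/\varepsilon\}\le M^d\varepsilon^{-1/\sigma}\}$. Theorem 2 gives the rate $n^{-2\sigma/(2\sigma+1)}$ for $d=2$. Theorem 1 gives the same rate times $\log^3n$ for $d=3$. This is the classical rate for constant exponents.

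**Remark 2** (Continuity of the gradient.) Suppose that $f$ is only Lipschitz and the constraint holds almost everywhere. The minimax risk is then at least $c\,\psi_n(\bar K)$, where $\bar K$ is the smallest rectangle *containing* $K$; see Appendix B.1.

**Remark 3** (Hardest rectangles.) We borrow this term from Donoho, Liu and MacGibbon (1990). Their rectangles lie in a sequence space and their argument uses convexity. Here the rectangles lie in the space of gradients, and $K$ need not be convex.

## 3.1 Proof of Theorem 1

Part (a) is proved in Appendix B.1. We go through the steps for (b) and (c), and then supply the proof needed in Step 2.

**Step 1.** *(Oracle inequality.)* The following bound is proved in Appendix A.1.

**Lemma 1** *If $m\ge0$ and $2^m\le n/\log n$, then*

$$E_f\|\tilde f_n-f\|^2\le\|f-P_mf\|^2+C2^m(\log n)^d/n .$$

**Step 2.** *(Mean value inequality.)* For a box $R=\prod_{l=1}^k[a_l,a_l+h_l]$, the mixed difference of $g$ is

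$$\Delta_Rg=\sum_{v\in\{0,1\}^k}(-1)^{k-|v|}g(a_1+v_1h_1,\dots,a_k+v_kh_k).$$

**Lemma 2** *There is an absolute constant $c_0>0$ with the following property. If $1\le k\le3$ and $g\in C^1(R)$, then some point $x\in R$ satisfies*

$$h_l|\partial_lg(x)|\ge c_0|\Delta_Rg|\qquad\text{for all }l=1,\dots,k .$$

The proof is in Section 3.1.1.

**Step 3.** *(Size of the coefficients.)* Let $K$ have order three and let $g\in\mathcal G(K)$. Fix $\varepsilon>0$ and put $N=N_K(\varepsilon)$. Take a level $j\ne0$ and let $S=\{l:j_l>0\}$.

Let $a_j$ be the largest value of $|\Delta_Rg|$ over boxes with sides $2^{-j_l}$ in the directions $l\in S$, the other coordinates being fixed arbitrarily. Up to a factor $\pm2^{-\#S}$, each value of $\Pi_jg$ is an average of such differences. Hence $\|\Pi_jg\|\le a_j$.

Put $\xi_l=2^{-d}c_0a_j2^{j_l}$ for $l\in S$ and $\xi_l=0$ otherwise. Let $T\subset S$ with $1\le\#T\le3$. A mixed difference in the directions $S$ is a signed sum of at most $2^d$ mixed differences in the directions $T$. One of the latter therefore has size at least $2^{-d}a_j$, and Lemma 2 gives $\xi_T\in K$.

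Since $K$ has order three, $\xi\in K$. Thus $(2^{-d}c_0a_j/\varepsilon)^{\#S}\,2^{|j|}\le N$, and so

$$\|\Pi_jg\|\le C\varepsilon\,(N2^{-|j|})^{1/d}\qquad\text{when }2^{|j|}\ge N. \tag{3}$$

**Step 4.** *(Proof of (b).)* Choose $m$ with $N\le2^m<2N$. By (3),

$$\|g-P_mg\|^2\le C\varepsilon^2\sum_{i\ge1}(m+i+1)^{d-1}2^{-2i/d}\le C\varepsilon^2(m+1)^{d-1}.$$

If $2N\le n/\log n$, then Lemma 1 bounds the risk by

$$2\|f-g\|^2+C(\log n)^d(\varepsilon^2+N/n).$$

Lemma 1 with $m=0$ always bounds the risk by $C$. This covers the case $2N>n/\log n$, and also the case $\psi_n(K)=1$. Minimizing over $\varepsilon$ proves (b).

**Step 5.** *(Proof of (c).)* Let $f\in\mathcal F(K_L)$, and let $m_i\ge0$ be the least integer with $2^{-m_i}L_i\le\varepsilon$. Use the series estimator, without thresholding, on the levels with $j_{(i)}\le m_i$ for all $i$. It has at most $d!\,2^dN_{K_L}(\varepsilon)$ terms, each of variance at most $B_\infty/n$.

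By the assumption on $L$, an omitted level has $j_{(i)}>m_i$ for some $i\le3$. The squared bias is therefore at most

$$\sum_{i\le3}\ \sum_{\#T=i}\Bigl\|\prod_{l\in T}(I-E^l_{m_i})f\Bigr\|^2 .$$

Each value of the function inside the norm is an average of signed mixed differences in the directions $T$, over boxes with sides at most $2^{-m_i}$. At every point, one of these $i$ partial derivatives is bounded by $L_i$. By Lemma 2 the differences are therefore at most $\varepsilon/c_0$.

The risk is thus at most $C(\varepsilon^2+N_{K_L}(\varepsilon)/n)$. The constant estimator $1$ has risk at most $B_\infty$, and (c) follows. □

### 3.1.1 Proof of Lemma 2

By rescaling we may assume that the box is $Q=[0,1]^k$. It is enough to bound $|\Delta_Qg|$ by an absolute constant times $\eta$ whenever

$$\min_l|\partial_lg(x)|<\eta\qquad\text{for all }x\in Q. \tag{4}$$

For $k=1$ this is immediate.

We use one fact from plane topology, which we call the *crossing property*. Two paths in a closed topological disc must meet if their endpoints alternate along the boundary.

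**Slow paths.** For a vertex $v$ of $Q$, let $D_v$ be the union of the facets containing $v$. The next lemma is a deformation argument of the kind used in Morse theory.

**Lemma 3** *Let $k\ge1$ and assume (4). For each vertex $v$ there is a continuous map $r_v:Q\to D_v$ which fixes every point of $D_v$. Each $x$ is joined to $r_v(x)$ by a path on which every coordinate moves monotonically towards $v$ and the total variation of $g$ is less than $k\eta$.*

*Proof.* By symmetry take $v=(1,\dots,1)$. The sets $\{|\partial_lg|<\eta\}$ form a relatively open cover of $Q$. Choose smooth, compactly supported functions $\chi_l\ge0$ on $\mathbf R^k$ whose restrictions to $Q$ form a partition of unity subordinate to this cover.

On $Q$ we have $\sum_l\chi_l|\partial_lg|<\eta$. By compactness, there is $\kappa>0$ such that the vector field $w_l=\chi_l+\kappa$ satisfies $|w\cdot\nabla g|<\eta$ on $Q$.

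Follow the flow of $w$ from $x$ until the largest coordinate equals $1$, and call the endpoint $r_v(x)$. The largest coordinate is strictly increasing in time, so the stopping time depends continuously on $x$. This time is at most $k$, because $\sum_lw_l\ge1$ on $Q$. □

**Two variables.** Let $\omega_l(R)$ be the largest oscillation of $g$ along a segment in $R$ parallel to the $l$th axis.

**Lemma 4** *If $k=2$ and (4) holds, then $\min\{\omega_1(Q),\omega_2(Q)\}\le12\eta$.*

*Proof.* Let $p$ lie directly above $z$, with $|g(z)-g(p)|>4\eta$. We claim that the path of Lemma 3 from $z$ towards $(1,1)$ ends on the right side of $Q$.

Otherwise it ends on the top side. The path from $p$ towards $(1,0)$ ends on the right side or the bottom side. Both paths stay in the rectangle to the right of the line through $z$ and $p$, so they meet by the crossing property. This gives $|g(z)-g(p)|<4\eta$, a contradiction.

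Likewise, the path from $z$ towards $(0,1)$ ends on the left side. Thus $z$ lies on a curve from left to right on which $|g-g(z)|<2\eta$.

Now suppose that both oscillations exceed $12\eta$. By the intermediate value theorem, the values $g(z)$ at such points $z$ cover an interval of length more than $8\eta$. Exchanging the coordinates gives a point $q$ and a curve from bottom to top on which $|g-g(q)|<2\eta$. This curve meets every curve from left to right. Hence $|g(z)-g(q)|<4\eta$ for all such $z$, which is impossible. □

Since $|\Delta_Qg|\le2\min_l\omega_l(Q)$, Lemma 2 holds for $k=2$.

**Three variables.** Put $\delta=3\eta$. Let $\rho(x,y)$ be the infimum of the total variation of $g$ along paths from $x$ to $y$; this is the path distance in the Reeb graph of $g$. It is a continuous pseudometric, and

$$|g(x)-g(y)|\le\rho(x,y),\qquad\rho(x,r_v(x))<\delta. \tag{5}$$

For a connected set $A$ and $t>0$, the neighbourhood $\{\rho(\cdot,A)<t\}$ is relatively open, and each of its points is joined to $A$ by a path inside it. It is therefore connected, and hence path connected.

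Call a set of vertices *balanced* if it contains equally many vertices of even and odd coordinate sum.

*(i) Clusters of vertices.* For $r>0$, link two vertices when their $\rho$-distance is at most $r$, and call the connected classes clusters. As $r$ runs through $\delta,60\delta,\dots,60^8\delta$, the partition into clusters can change at most seven times. So there is $r\in[\delta,60^7\delta]$ for which $r$ and $60r$ give the same clusters. Each cluster then has diameter at most $7r$, and different clusters are more than $60r$ apart.

If all clusters are balanced, we pair even and odd vertices within clusters. By (5), $|\Delta_Qg|\le28r$, as required. We now assume that some cluster $V_0$ is unbalanced, and derive a contradiction.

*(ii) Two connected sets.* Fix $p\in V_0$ and put $\varphi=\rho(p,\cdot)$. Let $t_i=(8+7i)r$ for $i=0,\dots,7$. The set $\{\varphi>t_i\}$ contains exactly the vertices outside $V_0$, and its components divide these vertices into blocks. There are at most seven such vertices, so the division can become finer at most six times. It is therefore the same for some $t_i$ and $t_{i+1}$.

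The vertices outside $V_0$ form an unbalanced set, so some block $W$ is unbalanced. Let $A_1$ be the component of $\{\varphi>t_{i+1}\}$ containing $W$. Let $U$ be the component of $\{\varphi>t_i\}$ containing $W$, and put $A_0=Q\setminus U$. Then $A_0$ contains all the vertices outside $W$.

The set $\{\varphi\le t_i\}$ is connected, because it is the nested intersection of the compact connected sets $\overline{\{\varphi<t\}}$, $t>t_i$. The closure of every component of $\{\varphi>t_i\}$ meets it. Hence $A_0$ is connected.

A path from $A_1$ to $A_0$ passes through a point where $\varphi=t_i$. Thus $\rho(A_0,A_1)\ge7r\ge7\delta$.

Colour a point red if $\rho(\cdot,A_0)<2\delta$ and blue if $\rho(\cdot,A_1)<2\delta$. Each colour class is path connected. Every vertex has exactly one colour, and the vertices of each colour form an unbalanced set.

*(iii) No alternation.* Each $D_v$ is a topological disc. Its boundary is the hexagon of cube edges which avoid $v$ and the vertex opposite to $v$. We claim that such a hexagon cannot carry four points coloured red, blue, red, blue in cyclic order.

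Indeed, join the two red points by a red path and the two blue points by a blue path, and apply $r_v$. The images lie in $D_v$ and have the same endpoints. By (5) they lie within distance $3\delta$ of $A_0$ and of $A_1$ respectively, so they are disjoint. This contradicts the crossing property.

There are four such hexagons, and each edge of the cube lies on two of them. By the claim, each hexagon has at most two edges whose endpoints differ in colour. The cube therefore has at most four such edges.

A set of $m\le4$ vertices spanning $e$ edges has $3m-2e$ outgoing edges. For $m=1,2,3,4$ we have $e\le0,1,2,4$ respectively. So the smaller colour class is a single vertex, an edge, or a face. The last two are balanced. Hence one vertex has a different colour from the other seven. By symmetry we take it to be $o=(0,0,0)$.

*(iv) The single vertex.* Let $\gamma$ be the path of Lemma 3 from $o$ towards $(1,1,1)$. After permuting the coordinates, we may assume that its endpoint $z$ has $z_3=1$. Take $v=(1,0,1)$, so that

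$$D_v=\{x_1=1\}\cup\{x_2=0\}\cup\{x_3=1\}$$

contains both $o$ and $z$. The path $r_v\circ\gamma$ runs in $D_v$ from $o$ to $z$. It stays at $\rho$-distance less than $2\delta$ from $o$, so it has the colour of $o$.

Let $z'$ be its first point in $\{x_1=1\}\cup\{x_3=1\}$. Then $z'_2=0$. So $z'$ lies on the edge from $u$ to $v$, where $u$ is $(1,0,0)$ or $(0,0,1)$.

The vertices $o,u,v$ belong to three different pairs of opposite vertices. The hexagon which avoids the fourth pair contains $o,u,z',v$ in this order. Their colours alternate, contradicting (iii). This proves Lemma 2. □

## 3.2 Proof of Theorem 2

**Step 1.** *(Oracle inequality.)* Let $f_{\mathcal P}$ be the cellwise mean of $f$. We show in Appendix A.2 that

$$E_f\|\hat f_n-f\|^2\le3\|f_{\mathcal P}-f\|^2+2\alpha\,\#\mathcal P\qquad\text{for all }\mathcal P\in\mathbb P_n. \tag{6}$$

**Step 2.** *(Choosing a partition.)* The cells will have equal areas but different shapes.

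**Lemma 5** *Let $g\in C^1([0,1]^2)$, $\varepsilon>0$ and $N\ge1$. Suppose that everywhere*

$$|\partial_1g|,\ |\partial_2g|\le N\varepsilon,\qquad|\partial_1g\,\partial_2g|\le N\varepsilon^2 .$$

*Then there is a dyadic partition into fewer than $2N$ cells of equal area, on each of which $g$ oscillates by at most $144\varepsilon$.*

*Proof.* Let $a=2^{-m}$, where $N\le2^m<2N$. On a rectangle $R'$ with sides $h_1,h_2$ and area $2a$ we have $\min_lh_l|\partial_lg|\le\sqrt{2aN}\,\varepsilon<2\varepsilon$. Lemma 4 gives

$$\min\{\omega_1(R'),\omega_2(R')\}\le24\varepsilon. \tag{7}$$

Let $R=I\times J$ be a dyadic rectangle of area at least $a$. Its *columns* are its dyadic subrectangles $I'\times J$ of area $a$. Its *rows* are its dyadic subrectangles $I\times J'$ of area $a$. Call $R$ *good* if $\omega_1\le72\varepsilon$ on every column and $\omega_2\le72\varepsilon$ on every row. The unit square is good, since $a|\partial_lg|\le\varepsilon$.

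We claim that a good rectangle of area at least $2a$ can be halved into two good rectangles. Halving $I$ does not change the columns. If this split fails, then some new row has $\omega_2>72\varepsilon$. Extending that row to the full width gives a rectangle $H=I\times J''$ of area $2a$ with $\omega_2(H)>72\varepsilon$. Similarly, if halving $J$ fails, there is $V=I''\times J$ of area $2a$ with $\omega_1(V)>72\varepsilon$.

Suppose that both splits fail. By (7), $\omega_1(H)\le24\varepsilon$ and $\omega_2(V)\le24\varepsilon$. Any two points of $V$ are joined by a vertical segment in $V$, a horizontal segment in $H$, and another vertical segment in $V$. Hence $\omega_1(V)\le72\varepsilon$, a contradiction. This proves the claim.

Apply the claim until all cells have area $a$. Such a cell is its own only row and column, so $g$ oscillates on it by at most $144\varepsilon$. □

**Step 3.** *(Conclusion.)* Let $g\in\mathcal G(K)$ and $N=N_K(\varepsilon)$. If $2N\le n$, the partition of Lemma 5 belongs to $\mathbb P_n$, and $\|f_{\mathcal P}-f\|\le\|f-g\|+144\varepsilon$. Then (6) bounds the risk by $6\|f-g\|^2+C(\varepsilon^2+N/n)$.

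The partition with one cell bounds the risk by $C$. This covers the cases $2N>n$ and $\psi_n(K)=1$. □

## 3.3 Proof of Theorem 3

The lower bound is Theorem 1(a). For the upper bound, let $\varepsilon$ be the number $\varepsilon_*$ in (2) for the set $K_{L'}$. We may assume $\varepsilon\le1$, since otherwise the estimator $1$ suffices.

**Step 1.** *(A small determining set.)* Let $h_i=1/\lceil\max\{1,L'_i/\varepsilon\}\rceil$. Let $\Gamma$ be the union of the $d!$ grids in $[0,1]^d$ whose spacings are $h_1,\dots,h_d$ in some order. Then $\#\Gamma\le CN_{K_{L'}}(\varepsilon)=Cn\varepsilon^2$. We claim that for $f,f'\in\mathcal F(K_L)$ the difference $u=f-f'$ satisfies

$$\|u\|_\infty\le\max_\Gamma|u|+3d^2\varepsilon. \tag{8}$$

At any point, at most $m-1$ partial derivatives of $f$ exceed $L_m$ in absolute value, and the same holds for $f'$. Take $m=\lceil i/2\rceil$. Since $2(m-1)<i$, any $i$ partial derivatives of $u$ include one which is bounded by $2L'_i$.

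Start from an arbitrary point with all $d$ coordinates free. When $i$ coordinates are free, the point lies in an $i$-dimensional grid cube of side $h_i$ in those coordinates. After rescaling, $u$ satisfies (4) on this cube with $\eta=3\varepsilon$. Lemma 3 moves the point to a facet while changing $u$ by less than $3i\varepsilon$. One free coordinate is now a multiple of $h_i$, and we fix it. After $d$ moves the point lies in $\Gamma$, which proves (8).

**Step 2.** *(Minimization over a net.)* Group the members of $\mathcal F(K_L)$ according to the vector $(\lfloor f(x)/\varepsilon\rfloor)_{x\in\Gamma}$, and choose one member of each group. By (8) these members form a $C\varepsilon$-net $\mathcal C$, and

$$\log\#\mathcal C\le\#\Gamma\,\log(1+B_\infty/\varepsilon)\le Cn\varepsilon^2\log n .$$

By (11) in Appendix A.2, the minimizer of $\gamma_n$ over $\mathcal C$ has risk at most $C\varepsilon^2\log n$. The theorem follows from (2). □

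# A Oracle inequalities

## A.1 Proof of Lemma 1

Put $\theta_\phi=\int f\phi$. Definition 2 uses at most $n^d$ functions. Each satisfies $E_f\phi^2(X^1)\le B_\infty$ and $\|\phi\|_\infty\le\sqrt{n/\log n}$. For large $A$, Bernstein's inequality gives

$$P\bigl(|\hat\theta_\phi-\theta_\phi|>\tau/2\bigr)\le2\exp\Bigl\{-\frac{A^2\log n}{8(B_\infty+A/3)}\Bigr\}\le2n^{-2d-2}.$$

The loss never exceeds $Cn^{d+1}$. The event that some deviation exceeds $\tau/2$ therefore contributes at most $C/n$ to the risk.

Outside this event, each thresholded coefficient has error at most $\min\{|\theta_\phi|,3\tau/2\}$. Use the second bound for the at most $C2^m(m+1)^{d-1}$ functions with $|j|\le m$, and the first bound for all the others. □

## A.2 Proof of (6)

We follow the model selection method of Barron, Birgé and Massart (1999); see also Akakpo (2012). Let $\nu_n(w)=n^{-1}\sum_iw(X^i)-\int wf$. For functions $f_0$ and $g$ with values in $[0,B_\infty]$, put

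$$Y(g)=\nu_n(g-f_0)-\tfrac18\|g-f_0\|^2 .$$

Suppose that $\gamma_n(g)\le\gamma_n(f_0)+b$. Then $\|g-f\|^2\le\|f_0-f\|^2+2\nu_n(g-f_0)+b$. Using $\|g-f_0\|^2\le2\|g-f\|^2+2\|f_0-f\|^2$, we obtain

$$\|g-f\|^2\le3\|f_0-f\|^2+4Y(g)+2b. \tag{9}$$

For fixed $g$, the inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives

$$E_f\exp\Bigl\{\frac{nY(g)}{16B_\infty}\Bigr\}\le\exp\Bigl\{-\frac{n\|g-f_0\|^2}{256B_\infty}\Bigr\}. \tag{10}$$

By (9), (10) and Jensen's inequality, the minimizer $\check f$ of $\gamma_n$ over a finite set $\mathcal C$ of such functions satisfies

$$E_f\|\check f-f\|^2\le3\min_{g\in\mathcal C}\|g-f\|^2+64B_\infty(\log\#\mathcal C)/n. \tag{11}$$

Now take $f_0=f_{\mathcal P}$. For $\mathcal P'\in\mathbb P_n$ with $D$ cells, let $Z(\mathcal P')$ be the maximum of $Y$ over $\mathcal S(\mathcal P')$. On each cell $R$ we restrict the value of $g$ to the multiples of

$$\delta_R=B_\infty\big/\bigl\lceil\sqrt{nB_\infty|R|}\,\bigr\rceil,\qquad\text{for which}\quad\frac{B_\infty}{4n}\le|R|\delta_R^2\le\frac{B_\infty}n .$$

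As a function of this value, $Y$ is quadratic with leading coefficient $-|R|/8$. Its maximum on $[0,B_\infty]$ is at a stationary point or at an endpoint, and both endpoints are multiples of $\delta_R$. The restriction therefore lowers the maximum by at most $B_\infty/(8n)$ per cell.

We have $\|g-f_0\|^2\ge\sum_R|R|(g_R-\bar f_R)^2$, where $g_R$ is the value of $g$ on $R$ and $\bar f_R$ is the mean of $f_0$ on $R$. Summing (10) over the restricted functions gives

$$E_f\exp\Bigl\{\frac{nZ(\mathcal P')}{16B_\infty}\Bigr\}\le\Bigl(e^{1/128}\sup_t\sum_{k\in\mathbf Z}e^{-(k-t)^2/1024}\Bigr)^D\le59^D .$$

There are at most $8^D$ dyadic partitions with $D$ cells. Also $n\alpha/(32B_\infty)=8$ and $\sum_{D\ge1}(8\cdot59\,e^{-8})^D<1$. Jensen's inequality now yields

$$E_f\max_{\mathcal P'}\bigl\{Z(\mathcal P')-\tfrac12\alpha\,\#\mathcal P'\bigr\}\le0 .$$

Apply (9) with $g=\hat f_n$ and $b=\alpha(\#\mathcal P-\#\hat{\mathcal P})$, where $\hat{\mathcal P}$ is the selected partition. This gives (6). □

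# B Lower bounds

## B.1 Proof of Theorem 1(a) and Remark 2

Let $\varepsilon=\min\{1,\varepsilon_*\}$, so that $N_K(\varepsilon)\ge n\varepsilon^2$. Choose $\xi\in K$ attaining $N_K(\varepsilon)$ such that $S=\{l:\xi_l\ge\varepsilon\}$ is not empty. This is possible because $K$ contains a point with a coordinate at least $1$.

Divide direction $l\in S$ into $m_l=\lceil\xi_l/\varepsilon\rceil\le2\xi_l/\varepsilon$ equal intervals. This gives $M\ge n\varepsilon^2$ cells. Fix a nonzero $C^1$ function $\beta$ with compact support in $(0,1)^S$, such that $\int\beta=0$, $|\beta|\le1$ and $|\partial_l\beta|\le1$. Let $\beta_R$ be its copy rescaled to the cell $R$. Every function

$$1+\frac\varepsilon2\sum_R\pm\beta_R$$

belongs to $\mathcal F(K)$ and takes values in $[1/2,3/2]$.

Changing one sign changes the density by $\varepsilon^2\|\beta\|^2/M$ in squared norm. The Kullback–Leibler divergence between the two samples is at most $2n\varepsilon^2/M\le2$. By Assouad's lemma (Tsybakov 2009, Theorem 2.12), any estimator of the signs makes at least $e^{-2}M/4$ errors in expectation, for some choice of signs. Hence $\mathcal R_n(K)\ge c\varepsilon^2$, and (a) follows from (2).

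For Remark 2, run the same argument with $\bar K$ in place of $K$. Let $\beta$ be the difference of two disjoint translates of the pyramid $x\mapsto\max\{0,\,1/5-\max_l|x_l|\}$. Almost everywhere the gradient of each density then lies on a coordinate axis. The sets $K$ and $\bar K$ agree on the axes, so the constraint holds almost everywhere. □

## B.2 Proof of Proposition 1

The example is a smooth version of the three families of disjoint rods used for binary space partitions by Paterson and Yao (1992).

Let $a$ be a nonzero $C^1$ function with period one and mean zero, with $|a|,|a'|\le1$, and with support modulo one inside $(0,1/2)$. Put $\bar a(t)=a(t+1/2)$ and

$$G(x)=a(x_1)\bar a(x_2)+a(x_2)\bar a(x_3)+a(x_3)\bar a(x_1),\qquad f(x)=1+\frac{G(mx)}{2m},$$

where $m=\lceil n^{1/5}\rceil$. The three terms of $G$ have disjoint supports. Hence $f\in\mathcal F(K_L)$ and $f\ge1/2$.

Let $F$ be the set where $|a(mx_l)|\ge\|a\|_\infty/2$ for $l=1,2,3$. Its volume is a positive constant. Along the line in direction $1$ through a point $x\in F$, the density equals

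$$1+a(mx_3)\,\bar a(mt)/(2m).$$

On any segment of this line of length at least $1/m$, its mean square distance from every constant is at least $cm^{-2}$. The other two directions are symmetric. A cell $R$ with a side of length at least $1/m$ therefore contributes at least $cm^{-2}|R\cap F|$ to the squared bias.

It follows that either the squared bias is at least $cm^{-2}$, or half of $F$ is covered by cells of volume at most $m^{-3}$. In the second case $\#\mathcal P\ge cm^3$. Writing $p_R=\int_Rf$, the integrated variance is then

$$\sum_{R\in\mathcal P}\frac{p_R(1-p_R)}{n|R|}\ge\frac{\#\mathcal P-1}{2n}\ge\frac{cm^3}n$$

for large $n$. In both cases the risk is at least $cn^{-2/5}$. □
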